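# Approximating the Quadratic Capacitated Concentrator Location Polytope within a Factor 2 + δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quadratic capacitated concentrator location problem, a concentrator carries the demands of its terminals and the traffic they exchange with all other terminals. We make the usual assumptions that each demand is at least the traffic of its node and that any two nodes fit together. For every fixed δ > 0, we give a linear extended formulation of polynomial size that approximates the polytope of the problem within a factor 2 + δ. Rounding it yields, in expectation, a fraction 1/2 − δ of the optimal saving over the solution that installs a concentrator everywhere. Costs are arbitrary and no capacity is violated. By a known reduction, both constants are best possible if the Small-Set Expansion Hypothesis holds and NP ⊄ BPP. For linear capacities we obtain the ratio 0.504.

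**Keywords:** concentrator location, extended formulation, quadratic knapsack, approximation threshold

## 1. Introduction

The *Quadratic Capacitated Concentrator Location Problem (QCL)* asks for a partition of a set of terminals into stars. The center of each star receives a concentrator, whose capacity must cover the demands in the star and the traffic leaving it. The special case without traffic is the *Linear Capacitated Concentrator Location Problem (LCL)*.

Labbé and Yaman [12] compare five linearizations of the quadratic constraint. They also derive facets of the QCL polytope $P_Q$ from its knapsack, stable set and bin packing substructures. Their inequalities work well in computations, but come with no worst-case guarantee. This raises two questions. How close to $P_Q$ can a tractable relaxation be? And are quadratic capacities really harder than linear ones?

We answer both under the two assumptions of [12], recalled in Section 2. For every fixed $\delta>0$, we construct an extended formulation of polynomial size whose projection $Q$ satisfies
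$$P_Q\subseteq Q\subseteq(2+\delta)P_Q .$$
Thus one linear program enforces every facet of $P_Q$, known or not, up to a factor $2+\delta$ in the right hand side. This is the measure of strength used by Goemans [7].

The proof gives a randomized $(1/2-\delta)$-approximation for the *saving*, that is, the cost of installing a concentrator at every node minus the cost of the solution. No ratio for the cost itself can be expected, since deciding whether it can be zero contains 3-partition. For LCL we obtain the ratio $0.504$. If the Small-Set Expansion Hypothesis holds and NP ⊄ BPP, then $1/2$ is the exact threshold for QCL, and LCL is strictly easier. The degrees of our polynomials grow quickly with $1/\delta$, and we make no computational claim.

The closest earlier results treat the difficulties of QCL separately.

- Filling a single concentrator contains the problem of choosing vertices of maximum weight that touch a limited number of edges. For that problem, Goldschmidt and Hochbaum [8] give the ratio $1/3$. Gandhi and Kortsarz [6] give $1/2$ and prove it optimal under the Small-Set Expansion Hypothesis. The hardness argument used here is theirs.
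- If the concentrator locations are given, QCL is a separable assignment problem. The general methods for this class [4, 5] turn a ratio $1/2$ for one concentrator into about $1-e^{-1/2}\approx0.39$.
- If the locations must be chosen and the capacities are linear, we have a carpool matching problem [10]. Kutiel and Rawitz [11] give the ratio $1/2$ for unit demands and $1/2-\delta$ for general demands.

One would expect the losses from these three sources to accumulate. Our main result is that they do not: the whole problem can be approximated as well as a single concentrator.

Section 2 fixes the notation. In Section 3 we relax the quadratic constraint and define the formulation. Its strength is established in Section 4. Section 5 covers the algorithm, its optimality and linear capacities.

## 2. Formulation of QCL

Let $I$ be the set of $n$ terminals and $A=\{(i,j):i,j\in I,\ i\ne j\}$. We are given traffic values $T_{im}=T_{mi}\ge0$ with $T_{ii}=0$, demands $a_i$ and a capacity $M$. The load of $S\subseteq I$ is
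$$f(S)=\sum_{i\in S}a_i+\sum_{i\in S}\sum_{m\notin S}T_{im}.$$
As in [12], we assume throughout that

1. $a_i\ge\sum_m T_{im}$ for all $i\in I$,
2. $f(S)\le M$ whenever $|S|\le2$.

Let $\mathcal E$ be the family of subsets of $I$ with one or two elements. Put $t_{\{i\}}=a_i-\sum_mT_{im}$ and $t_{\{i,m\}}=2T_{im}$. Then $t\ge0$ and
$$f(S)=\sum_{e\in\mathcal E:\ e\cap S\ne\emptyset}t_e. \tag{1}$$
In particular, $f$ is nondecreasing.

For $(i,j)\in A$, let $x_{ij}=1$ if $i$ is assigned to $j$. A node that is assigned to no other node is *open*. A vector $x\in\{0,1\}^A$ is a *star forest* if $x_{ij}+\sum_kx_{jk}\le1$ for all $(i,j)\in A$. The set $F_Q$ consists of the star forests with
$$f(\{j\}\cup\{i:x_{ij}=1\})\le M\qquad\forall j\in I,$$
and $P_Q=\operatorname{conv}(F_Q)$.

With installation costs $C_{ii}$ and assignment costs $C_{ij}$, the cost of $x$ is $\sum_iC_{ii}-wx$, where $w_{ij}=C_{ii}-C_{ij}$. So QCL is equivalent to maximizing the saving $wx$. Removing an arc preserves feasibility, and we may therefore take $w\ge0$. We write $\mathrm{opt}$ for the largest saving.

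A polytope in $\mathbb R_+^A$ is *down-monotone* if, together with $x$, it contains every $x'$ with $0\le x'\le x$. The polytope $P_Q$ is down-monotone. By separation, two such polytopes satisfy $P\subseteq P'$ if and only if $\max_Pwx\le\max_{P'}wx$ for all $w\ge0$.

## 3. Quadratic knapsack constraint

We enumerate a bounded number of nodes per concentrator, in the spirit of Bienstock's formulation for the linear knapsack [2]. Fix an integer $K\ge3$.

**Definition 1.** A *core at $j$* is a pair $c=(j,B)$ with $B\subseteq I\setminus\{j\}$, $|B|\le K^2$ and $r_c:=M-f(B\cup\{j\})\ge0$. Let $\mathcal C_j$ be the set of cores at $j$. Let $\mathcal E_c$ consist of the members of $\mathcal E$ disjoint from $B\cup\{j\}$, and define
$$g_c(S)=\sum_{e\in\mathcal E_c:\ e\cap S\neq\emptyset}t_e,\qquad I_c=\{i\ne j:\ g_c(\{i\})\le r_c/K\}.$$

Note that $B\subseteq I_c$. By (1), $g_c(S)=f(S\cup B\cup\{j\})-f(B\cup\{j\})$. Hence $g_c(S)\le r_c$ implies $f(S\cup\{j\})\le M$.

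Let $R_K$ be the projection on $x$ of the following system in nonnegative variables, where $v_{ci}=0$ for $i\notin I_c$:
$$x_{ij}=\sum_{c\in\mathcal C_j}v_{ci}\qquad\forall (i,j)\in A \tag{2}$$
$$\sum_{c\in\mathcal C_j}z_c+\sum_{k\ne j}x_{jk}\le1\qquad\forall j\in I \tag{3}$$
$$v_{ci}\le z_c\qquad\forall c,\ i\in I_c \tag{4}$$
$$\sum_{e\in\mathcal E_c}t_e\max_{i\in e}v_{ci}\le r_cz_c\qquad\forall c. \tag{5}$$
Constraint (5) is the second linearization of [12], applied to the load that remains once the core is paid for. Each maximum can be replaced by one variable and at most two inequalities. So $R_K$ is a down-monotone polytope with an explicit extended formulation of size $n^{O(K^2)}$.

**Proposition 1.** $(1-2/K)P_Q\subseteq R_K$.

**Proof:** Let $w\ge0$ and take an optimal solution. Consider an open node $j$ and the set $S$ of other nodes assigned to it. Let $B$ consist of the $K^2$ nodes of $S$ with largest $w_{ij}$, or of all of $S$ if it has fewer nodes. Put $c=(j,B)$. The members of $\mathcal E$ have at most two elements, so
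$$\sum_{i\in S}g_c(\{i\})\le2g_c(S)\le2r_c.$$
Hence $|S\setminus I_c|\le2K$. The nodes of $S\setminus I_c$ are outside $B$, so each carries at most a fraction $1/K^2$ of the weight of the star.

For every open node, set $z_c=1$ and $v_{ci}=1$ for $i\in S\cap I_c$. Set all other variables $z,v$ to zero. This gives a point of $R_K$ of weight at least $(1-2/K)\mathrm{opt}$. □

The next result turns a solution of (5) into a set that is feasible with high probability.

**Proposition 2.** *Let $0<\varepsilon<1$, $K\ge4/\varepsilon$ and $c\in\mathcal C_j$. Let $u\in[0,1]^I$ vanish outside $I_c$ and satisfy $\sum_{e\in\mathcal E_c}t_e\max_{i\in e}u_i\le r_c$. Let $H\subseteq I$ satisfy $\sum_{i\in H}u_i\le\varepsilon K/4$. Form a set $D$ by including each node $i$ independently with probability*
$$\pi_i=\begin{cases}(1-\varepsilon)u_i& i\in H,\\ 1-\sqrt{1-(1-\varepsilon)u_i}& i\notin H.\end{cases}$$
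*Then $\Pr[f(D\cup\{j\})>M\mid i\in D]\le 8/(\varepsilon^2K)$ whenever $\pi_i>0$. If $T=0$, no condition on $H$ is needed.*

**Proof:** If $r_c=0$, then $g_c(D)=0$. Otherwise scale so that $r_c=1$. The set $D\setminus H$ meets $e$ with probability at most $(1-\varepsilon)\max_{i\in e}u_i$. Therefore
$$\mathbb E\,g_c(D)\le1-\varepsilon+\frac1K\sum_{i\in H}u_i\le1-\frac{3\varepsilon}4.$$
If $T=0$, then $g_c$ is additive and $\mathbb E\,g_c(D)\le1-\varepsilon$ for every $H$.

Adding node $i$ changes $g_c$ by at most $g_c(\{i\})$, and $\pi_i\le u_i$. The Efron–Stein inequality gives
$$\operatorname{Var}g_c(D)\le\sum_i\pi_i\,g_c(\{i\})^2\le\frac1K\sum_{e\in\mathcal E_c}t_e\sum_{i\in e}u_i\le\frac2K.$$
The law of $D$ given $i\in D$ is that of $D\cup\{i\}$, and $g_c(D\cup\{i\})\le g_c(D)+\varepsilon/4$. An overload thus requires $g_c(D)$ to exceed its mean by $\varepsilon/2$. Chebyshev's inequality completes the proof. □

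For $i\notin H$ we have $2\pi_i-\pi_i^2=(1-\varepsilon)u_i$. When $u_i$ is small, the sampling already loses a factor 2, and the conflicts between stars must be resolved at no further cost.

## 4. Polyhedral analysis

Each open node will make fractional *offers* to other nodes. An offer $p$ may be accepted with probability at most $p$, while it is worth $2p-p^2$ in the relaxation. We first bound the total offer that a node receives. We then round systems in which fractional offers go only to lower levels of a hierarchy. Finally, we show that every point of $R_K$ is close in weight to such a system.

### 4.1. An inequality for sequential openings

Let $p^j$, $j\in J$, be finitely many independent random vectors. A *sequential rule* opens some indices of $J$, one at a time. It sees $p^j$ only after deciding to open $j$. Its decisions may depend on the vectors already seen and on independent coins. Let $O_j$ be the indicator that $j$ is opened. These indicators may be strongly correlated.

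**Proposition 3.** *Let $P_j\in[0,1]$ be a function of $p^j$ and let $y_j\in[0,1]$. Suppose that a sequential rule opens each $j$ with probability at least $(1+y_j)/2$, and that*
$$m:=\sum_jy_j\,\mathbb E[2P_j-P_j^2]\le1.$$
*Then $X=\sum_jO_jP_j$ satisfies $\mathbb E\min\{1,X\}\ge m/2$.*

**Proof:** Put $\mu_j=\mathbb EP_j$, $\sigma_j=\mathbb EP_j^2$, $d_j=(1-y_j)/2$ and $o_j=\mathbb EO_j\ge1-d_j$. Let $G$ be the indicator of $X<1$, and let $\alpha=\mathbb EG$.

*Case 1: $\alpha\ge2/3$.* We use a second moment argument, as in Scarf's bound [14]. The sum $N=\sum_jO_j(P_j-\mu_j)$, taken in the order of opening, is a martingale. So $\mathbb EN=0$ and $\mathbb EN^2\le\sum_jo_j\sigma_j$. By the Cauchy–Schwarz inequality,
$$\mathbb E[NG]=\mathbb E[N(G-\alpha)]\ge-\sqrt{\alpha(1-\alpha)\textstyle\sum_jo_j\sigma_j}\ge-\frac{1-\alpha}2-\frac\alpha2\sum_jo_j\sigma_j.$$
Also $\mathbb E[O_jG]\ge\alpha+o_j-1$. Hence
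$$\mathbb E\min\{1,X\}=1-\alpha+\mathbb E[XG]\ge\frac{1-\alpha}2+\sum_j\Big[(\alpha+o_j-1)\mu_j-\frac\alpha2o_j\sigma_j\Big].$$
As $\sigma_j\le\mu_j$, the bracket is nondecreasing in $o_j$. At $o_j=1-d_j$ it equals
$$\alpha y_j\Big(\mu_j-\frac{\sigma_j}2\Big)+d_j\Big((2\alpha-1)\mu_j-\frac\alpha2\sigma_j\Big).$$
The second term is at least $d_j\mu_j(3\alpha/2-1)\ge0$. Thus $\mathbb E\min\{1,X\}\ge(1-\alpha)/2+\alpha m/2\ge m/2$.

*Case 2: $\alpha<2/3$.* Let $\phi=\max\{0,1-X\}$ and $\beta=\mathbb E\phi$. We must show that $\beta\le1-m/2$, so we may assume $\beta>1/2$. Put $\ell_j=2\mu_j-\sigma_j$ and $\Lambda=\sum_jO_j\ell_j$. Then
$$\mathbb E[\phi O_j]\ge\beta-d_j\ge\beta y_j,$$
and so $\mathbb E[\phi\Lambda]\ge\beta m$.

We have $\mathbb E[(1-P_j)^2e^{\ell_j}]=(1-\ell_j)e^{\ell_j}\le1$. So the product of the factors $(1-P_j)^2e^{\ell_j}$ over the opened indices is a supermartingale. Since $\phi\le\prod_{j:O_j=1}(1-P_j)$, we get $\mathbb E[\phi^2e^\Lambda]\le1$.

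Apply Jensen's inequality under the density $\phi/\beta$, and then the Cauchy–Schwarz inequality with $\phi=\phi G$:
$$\beta e^{m/2}\le\mathbb E[\phi e^{\Lambda/2}]\le\sqrt\alpha<\sqrt{2/3}<\frac{\sqrt e}2\le\Big(1-\frac m2\Big)e^{m/2}.$$
Here we used $8/3<e$ and the fact that the last expression decreases on $[0,1]$. □

### 4.2. Layered systems

**Definition 2.** A *layered system* consists of a finite node set, a level for each node, numbers $y_j\in(0,1]$, and independent random vectors $p^j=(p^j_i)_{i\ne j}$ with entries in $[0,1]$. With
$$x_{ij}:=y_j\,\mathbb E[2p^j_i-(p^j_i)^2],$$
we require that

- (a) $y_i+\sum_jx_{ij}\le1$ for every node $i$,
- (b) $p^j_i=0$ if $i$ is on a higher level than $j$, and $p^j_i\in\{0,1\}$ if they are on the same level.

**Proposition 4.** *For every layered system and every $w\ge0$, there are a random star forest of expected weight at least $wx/2$ and random sets $D_j$ with the following properties. The nodes assigned to $j$ belong to $D_j$. Conditionally on all the vectors $p^k$, each set $D_j$ contains the nodes $i$ independently, with probabilities $p_i^j$.*

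**Proof:** We treat the levels from the highest to the lowest. When a level has been treated, each of its nodes is assigned or open. The construction of the forest looks at $p^j$ only when $j$ is opened, so it is a sequential rule. We maintain
$$\Pr[i\text{ is assigned}]\le\frac12\sum_jx_{ij}\le\frac{1-y_i}2. \tag{6}$$
For a node $i$ of the current level, let $h_i$ be the sum of $x_{ij}$ over the nodes $j$ of higher levels.

*Step 1: offers from above.* Each node $i$ of the level lists the higher nodes $j$ by nonincreasing $w_{ij}$. It draws a uniform number in $[0,1]$. It then selects the first $j$, if any, at which the partial sum of the values $O_jp_i^j$ exceeds this number.

Let $q_{ij}$ be the unconditional probability that $i$ selects $j$, and let $J$ be an initial segment of the list. By (6), Proposition 3 applies to the higher nodes, with $P_j=p_i^j$ for $j\in J$ and $P_j=0$ otherwise. It gives
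$$\sum_{j\in J}q_{ij}=\mathbb E\min\Big\{1,\sum_{j\in J}O_jp^j_i\Big\}\ge\frac12\sum_{j\in J}x_{ij}. \tag{7}$$
Going down the list, choose $\rho_{ij}\in[0,1]$ so that for every initial segment $J$,
$$\sum_{j\in J}\rho_{ij}q_{ij}=\min\Big\{\sum_{j\in J}q_{ij},\ \frac{h_i}2\Big\}. \tag{8}$$
If $i$ selects $j$, it is assigned to $j$ with probability $\rho_{ij}$.

Node $i$ is assigned in this step with probability at most $h_i/2$. By (7), the quantity (8) is at least $\frac12\sum_{j\in J}x_{ij}$. Summation by parts shows that $i$ earns an expected weight of at least $\frac12\sum_{j\text{ higher}}w_{ij}x_{ij}$.

*Step 2: offers within the level.* Call the unassigned nodes of the level *free*. While a free node exists, choose a free node $j$ with probability proportional to $y_j$ and open it. It *claims* every free node $i$ with $p_i^j=1$. Node $j$ and the claimed nodes cease to be free.

Consider a moment at which $i$ and $j$ are both free, and let $Y$ be the sum of $y_k$ over the free nodes. In the next iteration, $j$ claims $i$ with probability $x_{ij}/Y$. By (a), the probability that $i$ or $j$ ceases to be free is at most $(2-h_i-h_j)/Y$. One of them eventually does, and both are free at the start with probability at least $1-(h_i+h_j)/2$. So the probability $q_{ij}$ that $j$ claims $i$ satisfies
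$$q_{ij}\ge\Big(1-\frac{h_i+h_j}2\Big)\frac{x_{ij}}{2-h_i-h_j}=\frac{x_{ij}}2. \tag{9}$$

*Step 3: completion.* A node $i$ claimed by $j$ is assigned to $j$ with probability $\rho_{ij}=x_{ij}/(2q_{ij})$. The claimed nodes that remain unassigned are then opened one by one. Each arc within the level is used with probability $x_{ij}/2$. This proves (6) for the current level, and the bound on the weight follows.

It remains to define $D_j$. For $i$ on the level of $j$, put $i$ in $D_j$ exactly when $p^j_i=1$. Now let $i$ be on a lower level. Condition on all the vectors and on everything that precedes the draw of $i$ in Step 1. Then $i$ is assigned to $j$ with some probability $\pi\le p^j_i$. Put $i$ in $D_j$ if this happens, and otherwise with probability $(p^j_i-\pi)/(1-\pi)$. The conditional probability of $i\in D_j$ is exactly $p^j_i$, whatever the past. Letting the nodes act one after another gives the required independence. □

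### 4.3. Strength of the formulation

The levels will be scales of weight. A node can have only a bounded fractional number of clients whose weight is comparable to its own. Proposition 2 allows us to make integral offers to these clients. The other clients lie on lower levels.

**Theorem 1.** *Let $1/\varepsilon\ge20$ be an integer, $\eta=\varepsilon^{3+3/\varepsilon}$ and $K=8/(\varepsilon\eta)$. For every $\bar x\in R_K$ and $w\ge0$, there is a random point of $F_Q$ with expected weight at least $(1/2-7\varepsilon)\,w\bar x$.*

**Proof:** Let $(\bar x,z,v)$ satisfy (2)–(5). Put $L=w\bar x$ and
$$s_j=\sum_{k\ne j}(w_{jk}\bar x_{jk}+w_{kj}\bar x_{kj}),\qquad y_j=1-(1-\varepsilon)\sum_{k\neq j}\bar x_{jk}.$$
Then $\sum_js_j=2L$. By (3), $y_j\ge\varepsilon$ and $y_j\ge\sum_{c\in\mathcal C_j}z_c$.

*Step 1: the offers.* For $c\in\mathcal C_j$ with $z_c>0$, define
$$u_{ci}=v_{ci}/z_c,\qquad W_c=\sum_{i\ne j}w_{ij}u_{ci},\qquad H_c=\{i\ne j:w_{ij}>\eta W_c\}.$$
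We have $\sum_{i\in H_c}u_{ci}\le1/\eta\le\varepsilon K/4$.

To generate $p^j$, choose core $c$ with probability $z_c/y_j$. With the remaining probability put $p^j=0$. Given $c$, the entries $p^j_i$ with $i\in H_c$ are independent 0–1 variables with means $(1-\varepsilon)u_{ci}$. The other entries are $p^j_i=1-\sqrt{1-(1-\varepsilon)u_{ci}}$. Then
$$y_j\,\mathbb E[2p^j_i-(p^j_i)^2]=(1-\varepsilon)\bar x_{ij},\qquad\text{and hence}\qquad \sum_{(i,j)\in A}w_{ij}\,\mathbb Ep^j_i\le\frac L\varepsilon. \tag{10}$$

Let $\bar D_j$ be obtained by sampling the nodes independently with probabilities $p^j_i$. Given the core, it has the law described in Proposition 2. Therefore
$$\sum_{(i,j)\in A}w_{ij}\Pr\big[i\in\bar D_j,\ f(\bar D_j\cup\{j\})>M\big]\le\frac8{\varepsilon^2K}\cdot\frac L\varepsilon\le\varepsilon L. \tag{11}$$

*Step 2: exceptional outcomes.* For an outcome of the experiment at $j$, let
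$$Z=W_c+\sum_{i:\,p^j_i=1}w_{ij},$$
with $Z=0$ if no core is chosen. Call the outcome *exceptional* if $Z>s_j/\varepsilon^2$. Since $y_j\mathbb EZ\le2\sum_{c\in\mathcal C_j}z_cW_c\le2s_j$, Markov's inequality gives $y_j\Pr[\text{exceptional}]\le2\varepsilon^2$.

Create a copy $j'$ of each node $j$, with $y_{j'}=1$ and $w_{ij'}=w_{ij}$. The copy runs the experiment of $j$ independently. If the outcome is exceptional, the copy keeps its vector with probability $y_j$. In all other cases its vector is zero. Node $j$ itself now replaces its vector by zero when its own outcome is exceptional. Copies receive no offers, and $j'$ makes no offer to $j$.

In the notation of Definition 2, $x_{ij}+x_{ij'}=(1-\varepsilon)\bar x_{ij}$. So condition (a) holds. We say that $j'$ is *active* if its vector is nonzero. This has probability at most $2\varepsilon^2$.

*Step 3: the levels.* For every $(i,j)\in A$ with $w_{ij}\le\varepsilon s_i$, replace $p^j_i$ by zero. This decreases $wx$ by at most $\varepsilon\sum_is_i=2\varepsilon L$.

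Consider an arc $(i,j)\in A$ that still has $x_{ij}>0$. Then $s_i$ and $s_j$ are positive, and
$$\varepsilon s_i<w_{ij}\le s_j/\varepsilon^2\quad\text{if }p^j_i=1\text{ can occur},$$
$$\varepsilon s_i<w_{ij}\le\eta s_j/\varepsilon^2\quad\text{if }0<p^j_i<1\text{ can occur}.$$
Take logarithms to the base $\varepsilon^{-3/\varepsilon}$. In both cases $\log s_i<\log s_j+\varepsilon$. In the second case, $\log s_i<\log s_j-1$.

We now use the shifting technique [9]. For $\theta\in\{0,\varepsilon,\dots,1-\varepsilon\}$, place $i\in I$ on level $\lfloor\theta+\log s_i\rfloor$. Nodes with $s_i=0$ are placed arbitrarily, and the copies form a new highest level. In the second case above, $i$ is always below $j$. In the first case, $i$ is above $j$ for at most one value of $\theta$.

So for some $\theta$, the arcs with $i$ above $j$ contribute at most $\varepsilon L$ to $wx$. Replace their entries by zero. We now have a layered system with $wx\ge(1-4\varepsilon)L$.

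*Step 4: rounding and repair.* Proposition 4 gives a star forest on the nodes and their copies, with expected weight at least $(1/2-2\varepsilon)L$. We make two repairs.

First, for $j\in I$ and $k\in\{j,j'\}$, delete the star at $k$ if $f(D_k\cup\{j\})>M$. Node $j$ uses only the nonexceptional outcomes of the experiment of Step 1, and $j'$ uses only the exceptional ones. Setting entries to zero only shrinks the sampled set, and $f$ is nondecreasing. So the total expected loss is at most the left hand side of (11), hence at most $\varepsilon L$.

Second, whenever $j'$ is active, delete all arcs entering or leaving $j$, and let $j$ take the place of $j'$. An arc $(i,k)$ is deleted here only if $i'$ is active, or if $k\in I$ and $k'$ is active. This event has probability at most $4\varepsilon^2$. It is independent of $p^k$, because $k\ne i'$. Given all the vectors, the arc is in the forest with probability at most $p^k_i$. The bound in (10) remains valid for the modified vectors, copies included. So the expected loss is at most $4\varepsilon^2L/\varepsilon=4\varepsilon L$.

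Inactive copies have no arcs and are discarded. What remains is a point of $F_Q$ with expected weight at least $(1/2-7\varepsilon)L$. □

**Theorem 2.** *For every fixed $\delta>0$, one can construct in polynomial time a linear extended formulation whose projection $Q$ satisfies $P_Q\subseteq Q\subseteq(2+\delta)P_Q$.*

**Proof:** Theorem 1 gives $(1/2-7\varepsilon)R_K\subseteq P_Q$. Take $Q=(1-2/K)^{-1}R_K$ with $\varepsilon$ small enough, and use Proposition 1. □

## 5. The approximation algorithm

The only quantities in Section 4 that are not directly computable are the probabilities $q_{ij}$. We estimate them by simulation, a device known from stochastic matching [1].

**Theorem 3.** *For every fixed $\delta>0$, there is a randomized polynomial time algorithm for QCL that always returns a feasible solution and has expected saving at least $(1/2-\delta)\mathrm{opt}$.*

**Proof:** Maximize $wx$ over $R_K$ and follow the proof of Theorem 1. Square roots are rounded down to polynomially many bits. This only lowers the offers and has a negligible effect on the weight.

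Before Step 1 and before Step 2 of each level in Proposition 4, simulate the procedure up to the end of that step, keeping the earlier values $\rho_{ij}$ fixed. Put $\gamma=\varepsilon/(2n^2)$. By Hoeffding's inequality, polynomially many runs give estimates with
$$q_{ij}\le\hat q_{ij}\le q_{ij}+\gamma$$
for all arcs, with overall probability at least $1-\varepsilon$. Compute the values $\rho_{ij}$ from $\hat q$ in place of $q$, truncating at 1 if necessary. Once they are all fixed, run the procedure with fresh randomness.

Suppose that the estimates are correct. Since $\rho_{ij}q_{ij}\le\rho_{ij}\hat q_{ij}$, the upper bounds on the probabilities of assignment remain valid. By induction, (7) and (9) hold for $q$, and hence for $\hat q$. Thus $\sum w_{ij}\rho_{ij}\hat q_{ij}\ge wx/2$.

The true expected weight is smaller by at most $2n^2\gamma\max w_{ij}$. By Assumption 2, this is at most $\varepsilon\,\mathrm{opt}$. The bounds for the two repairs do not depend on $\rho$, and the repairs always ensure feasibility. The ratio is therefore $1/2-O(\varepsilon)$. □

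### 5.1. Optimality of the constants

In a $d$-regular graph, possibly with edge weights, the expansion of a vertex set $S$ is $\operatorname{cut}(S)/(d|S|)$. The *Small-Set Expansion Hypothesis* [13] states that for every $\zeta>0$ there is $\nu>0$ for which the following cases are NP-hard to distinguish. Here $k$ is $\nu$ times the number of vertices.

- (i) Some set of $k$ vertices has expansion at most $\zeta$.
- (ii) Every set of $k$ vertices has expansion at least $1-\zeta$.

The next statement is the hardness result of Gandhi and Kortsarz [6], transferred to QCL. We include the short proof.

**Proposition 5.** *Assume the Small-Set Expansion Hypothesis and let $\delta>0$. Unless NP ⊆ BPP, the ratio in Theorem 3 cannot be replaced by $1/2+\delta$, and the factor in Theorem 2 cannot be replaced by $2-\delta$.*

**Proof:** Take $\zeta<1/2$. We may assume $k\ge4$. The terminals are the vertices of the graph and one more node $0$, which has no demand and no traffic. The traffic between vertices is given by the edges, each vertex has demand $d$, and $M=(1+\zeta)dk$. Assumptions 1 and 2 hold. Let $w_{i0}=1$ for every vertex $i$, and let all other savings be zero.

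In case (i), $\mathrm{opt}\ge k$. In case (ii), let $S$ be a set of at most $k$ vertices and extend it to a set $S'$ of $k$ vertices. Then
$$d|S|-\operatorname{cut}(S)\le dk-\operatorname{cut}(S')\le\zeta dk,$$
so $f(S)\ge2d|S|-\zeta dk$. If $S$ fits at node $0$, it follows that $|S|\le(1/2+\zeta)k$. Sets of more than $k$ vertices are excluded by monotonicity. Hence $\mathrm{opt}\le(1/2+\zeta)k$. For small $\zeta$, either improvement would distinguish the two cases. □

### 5.2. Linear capacities

Without traffic, all offers can be made integral, and the constant $1/2$ can be exceeded. The following result is proved in the Appendix.

**Proposition 6.** *Let $D_j\subseteq I\setminus\{j\}$, $j\in I$, be independent random sets. Let $y_j>0$ and $x_{ij}=y_j\Pr[i\in D_j]$ satisfy $y_i+\sum_jx_{ij}=1$ for all $i$. Given $x$ and one sample of the sets, one can generate in polynomial time a star forest in which the nodes assigned to $j$ belong to $D_j$, and each arc $(i,j)$ appears with probability at least $\frac12e^{1/102}x_{ij}$.*

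**Theorem 4.** *There is a randomized polynomial time algorithm for LCL that always returns a feasible solution and has expected saving at least $0.504\,\mathrm{opt}$.*

**Proof:** Let $\bar x$ maximize $wx$ over $R_K$. Carry out Step 1 of the proof of Theorem 1 with $H_c=I\setminus\{j\}$, which Proposition 2 permits when $T=0$. The sets $\bar D_j$ satisfy the hypothesis of Proposition 6 with $x=(1-\varepsilon)\bar x$.

Generate the forest and delete its overloaded stars. By (11) and Proposition 1, the ratio is at least
$$\Big(\tfrac12e^{1/102}(1-\varepsilon)-\varepsilon\Big)\Big(1-\frac2K\Big).$$
As $\frac12e^{1/102}>0.5049$, this exceeds $0.504$ for a small fixed $\varepsilon$. □

## Appendix

**Proof of Proposition 6:** We use random arrival times and attenuate the arcs with large $x_{ij}$, as in contention resolution for matchings [3]. In addition, each node has a deadline that depends on $y_j$. Put
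$$\kappa=\frac8{17},\qquad b_{ij}=\frac{x_{ij}}{1+\kappa x_{ij}},\qquad\nu_j=\max\Big\{y_j,\frac13\Big\},\qquad\lambda_j=\begin{cases}\dfrac{17}{24(1-y_j)}&y_j<1/3,\\[2mm] \dfrac{17}{16}&y_j\ge1/3.\end{cases}$$
Then $17/24\le\lambda_j\le17/16$ and
$$\kappa\lambda_j(1-y_j)=\frac{1-\nu_j}2,\qquad\frac{y_j}{2\lambda_j}+\kappa(1-y_j)\le\frac{25}{51}. \tag{12}$$
Indeed, the left hand side of the inequality equals $\kappa$ if $y_j\ge1/3$. Otherwise it equals $\kappa(1-y_j)(1+3y_j/2)\le25\kappa/24$.

Each node $j$ independently draws an exponential time $\theta_j$ of rate $\nu_j$, and becomes a *candidate* with probability $y_j/\nu_j$. At time $\theta_j$, a candidate invites each $i\in D_j$ with probability $1/(1+\kappa x_{ij})$. Thus $j$ invites $i$ at time $t$ with density $b_{ij}e^{-\nu_jt}$.

Node $i$ accepts its earliest invitation, unless it is a candidate and this invitation comes after time $\lambda_i\theta_i$. We use arc $(i,j)$ if $i$ accepts the invitation of $j$ and $j$ accepts none. These arcs form a star forest.

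Fix $(i,j)$, write $\lambda=\lambda_j$, and suppose that $j$ invites $i$ at time $t$. A node $k\notin\{i,j\}$ *interferes* if it invites $i$ before $t$ or invites $j$ before $\lambda t$. Node $i$ interferes if it is a candidate with $\theta_i<t/\lambda_i$, or if it invites $j$ before $\lambda t$. These events are independent, and the arc is used if none occurs.

Let $S_k(t)$ be the probability that $k$ does not interfere. From now on, $\mathbb E$ refers to an exponential variable $t$ of rate 2. By Jensen's inequality,
$$\Pr[(i,j)\text{ is used}]\ge\frac{b_{ij}}2\,\mathbb E\Big[e^{(2-\nu_j)t}\prod_{k\ne j}S_k(t)\Big]\ge\frac{b_{ij}}2\exp\Big(1-\frac{\nu_j}2+\sum_{k\ne j}\mathbb E\ln S_k(t)\Big). \tag{13}$$

For fixed $t$, write the density of the event that $\theta_k=\tau$ and $k$ interferes as $\xi(\tau)e^{-\nu_k\tau}$, where $0\le\xi\le\nu_k$. Let $U(\tau)$ be one minus the integral of this density over $[0,\tau]$, so that $S_k(t)=U(\infty)$. Since $U(\tau)\ge e^{-\nu_k\tau}$, we have $-U'/U\le\xi$. If $\xi$ is bounded by a constant $X$, this also gives $U(\tau)\ge e^{-X\tau}$. Consequently,
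$$-\ln S_k(t)\le\int_0^\infty\xi(\tau)e^{-g\tau}\,d\tau,\qquad g=\max\{0,\tfrac13-X\}. \tag{14}$$

Let $k\notin\{i,j\}$. Then $\xi(\tau)\le b_{ik}\mathbf 1[\tau<t]+b_{jk}\mathbf 1[\tau<\lambda t]$, and we may take $X=x_{ik}+x_{jk}$. By (14),
$$-\mathbb E\ln S_k(t)\le\frac{b_{ik}}{2+g}+\frac{\lambda b_{jk}}{2+\lambda g}\le\frac{b_{ik}+\lambda b_{jk}}{2(1+17g/48)}.$$
The function $x\mapsto x/(1+\kappa x)$ is concave, and $(x_{ik}+\lambda x_{jk})/(1+\lambda)\ge17X/41$. Hence
$$b_{ik}+\lambda b_{jk}\le\frac{x_{ik}+\lambda x_{jk}}{1+8X/41}.$$
As $X+g\ge1/3$, we have $(1+8X/41)(1+17g/48)\ge1+8/123\ge17/16$. We conclude that
$$-\mathbb E\ln S_k(t)\le\kappa(x_{ik}+\lambda x_{jk}).$$

For $k=i$, we have $\xi(\tau)\le y_i\mathbf 1[\tau<t/\lambda_i]+x_{ji}\mathbf 1[t/\lambda_i\le\tau<\lambda t]$. Using $-U'/U\le\xi$, we obtain
$$-\mathbb E\ln S_i(t)\le\frac{y_i}{2\lambda_i}+\frac{x_{ji}}2\max\Big\{0,\lambda-\frac1{\lambda_i}\Big\}\le\frac{y_i}{2\lambda_i}+\kappa\lambda x_{ji}.$$

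Summing these bounds and applying (12) gives
$$-\sum_{k\ne j}\mathbb E\ln S_k(t)\le\frac{y_i}{2\lambda_i}+\kappa(1-y_i-x_{ij})+\kappa\lambda(1-y_j)\le\frac{25}{51}-\kappa x_{ij}+\frac{1-\nu_j}2.$$
So the right hand side of (13) is at least $\frac12b_{ij}e^{\kappa x_{ij}}e^{1/102}\ge\frac12e^{1/102}x_{ij}$. □
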